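\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PREF}{\mathrm{PREF}}
\newcommand{\NAIV}{\mathrm{NAIV}}
\newcommand{\IRR}{\mathrm{IRR}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\Th}{\Theta_2^{\mathsf{P}}}
\newcommand{\decproblem}[3]{\begin{quote}#1\\
\textbf{Input:} #2\\ \textbf{Question:} \textit{#3}\end{quote}}

\title{Recasting preferred extensions as naive sets:\\ existence, construction and recognition}
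\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite argumentation framework is naive-recasting when some framework has its preferred extensions as naive sets. Elaroussi, Nourine, Radjef and Vilmin proved that this holds when the admissible sets are closed under intersection, and asked whether the second framework can then be built in polynomial time.
First, we weaken their hypothesis: it is enough that any two preferred extensions have an admissible intersection.
Next, we answer their question. A polynomial-time construction exists if and only if satisfiability is decidable in polynomial time for formulas with at most one satisfying assignment. In particular, there is none unless $\NP=\RP$. The same equivalence holds for the class of all naive-recasting frameworks.
Finally, we show that recognizing naive-recasting frameworks, known to be $\coNP$-hard, is polynomial-time many-one equivalent to deciding whether a graph has a unique maximum clique. It therefore lies in $\Th$, and is not in $\coNP$ unless the polynomial hierarchy collapses.
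\end{abstract}

\section{Introduction}
\label{sec:introduction}

In the abstract argumentation of Dung \cite{Dun95}, a debate is a directed graph whose vertices are arguments and whose arcs are attacks. A position in the debate is \emph{admissible} when it contains no attack and answers every attack directed at it. The maximal admissible positions are the \emph{preferred extensions}. Dropping the need to answer attacks gives the \emph{naive sets}, which are the maximal independent sets of the graph.

\begin{example}\label{ex:intro}
A claim $x$ faces an objection $y$, which is refuted by each of two testimonies $a$ and $b$. The positions $\{x,a\}$ and $\{x,b\}$ are admissible. Their intersection $\{x\}$ is not, as it leaves $y$ unanswered. If the testimonies are compatible, the only preferred extension is $\{x,a,b\}$. If they attack each other, the preferred extensions are $\{x,a\}$ and $\{x,b\}$.
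\end{example}

Listing preferred extensions is intractable in general \cite{DT96,KPW17}, whereas naive sets can be listed with polynomial delay \cite{TIAS77,JYP88}. This motivates the study of \emph{naive-recasting} frameworks, whose preferred extensions are the naive sets of a second framework, called a \emph{recasting}. Dunne \textit{et al.} \cite{DDLW15} introduced recasting problems, characterized the families of naive sets, and proved that recognizing naive-recasting frameworks is $\coNP$-hard.

Our starting point is the work of Elaroussi \textit{et al.} \cite{ENRV22}. They prove that a framework is naive-recasting whenever it is \emph{admissible-closed}, meaning that its admissible sets are closed under intersection. They leave as an open problem whether a recasting of such a framework can be computed in polynomial time. For arbitrary frameworks, they match the preferred extensions with the naive sets of a framework on the irreducible self-defending sets. This gives polynomial delay once these sets are known. We obtain the following results.

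\paragraph{1. Meet-admissible argumentation frameworks.} (Section \ref{sec:meet}).
We call a framework \emph{meet-admissible} if any two of its preferred extensions have an admissible intersection. This class strictly contains the admissible-closed frameworks, and we prove that all its members are naive-recasting. The proof uses Gilmore's criterion for conformal hypergraphs \cite{Ber89}. We give it for arbitrary families generating the preferred extensions, so that one statement covers both of the above bijections of \cite{ENRV22}.

\paragraph{2. Construction of recastings.} (Section \ref{sec:construction}).
We show that the open problem of \cite{ENRV22} has a positive answer exactly when \textsc{Unambiguous-SAT}, the satisfiability problem for formulas with at most one satisfying assignment, has a polynomial-time algorithm. By the theorem of Valiant and Vazirani \cite{VV86}, the answer is negative unless $\NP=\RP$. Both directions hold in a stronger form. An algorithm for \textsc{Unambiguous-SAT} would recast, deterministically, \emph{every} naive-recasting framework. The hardness already holds for admissible-closed frameworks with polynomially many irreducible self-defending sets. For the latter we adapt a recent construction of Babin \cite{Bab26}.

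\paragraph{3. Recognition of naive-recasting frameworks.} (Section \ref{sec:recognition}).
We prove that recognizing naive-recasting frameworks is equivalent, under deterministic polynomial-time many-one reductions, to the unique optimal clique problem of Papadimitriou and Zachos \cite{PZ83}. The same holds for meet-admissible frameworks. To our knowledge, the $\coNP$-hardness of \cite{DDLW15} was the best previous lower bound. It follows that, unless the polynomial hierarchy collapses, no property in $\coNP$ characterizes naive-recasting frameworks. By comparison, being admissible-closed is $\coNP$-complete \cite{ENRV22}.

\section{Background}
\label{sec:background}

Sets, graphs and frameworks are finite throughout.

\paragraph{Argumentation frameworks.}
Our notation is that of \cite{Dun95,ENRV22}. A \emph{framework} $F=\langle\A,\R\rangle$ has a set of arguments $\A$ and a set of attacks $\R\subseteq\A\times\A$. Self-attacks are allowed. A set $S\subseteq\A$ is \emph{conflict-free} if $\R\cap(S\times S)=\emptyset$. It is \emph{self-defending} if every attacker of a member of $S$ is attacked by a member of $S$. It is \emph{admissible} if it has both properties. We write $\NAIV(F)$ for the inclusion-wise maximal conflict-free sets and $\PREF(F)$ for the inclusion-wise maximal admissible sets. The empty set is admissible, so $\PREF(F)\neq\emptyset$. A \emph{recasting} of $F$ is a framework $F'$ with $\NAIV(F')=\PREF(F)$.

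Unions of self-defending sets are self-defending. A self-defending set is \emph{irreducible} if it differs from the union of its proper self-defending subsets. The irreducible sets form the family $\IRR(F)$, and every self-defending set is a union of members of $\IRR(F)$.

\paragraph{Graphs and formulas.}
Graphs are simple and undirected. The \emph{size} $\|G\|$ of a graph is its number of vertices plus its number of edges. The empty set is a clique of every graph, including the graph without vertices.

We regard clauses and truth assignments as sets of literals. A set of literals is \emph{consistent} if it contains no pair $\{x,\neg x\}$. A \emph{model} of a CNF formula is a satisfying assignment of all its variables. We use the parsimonious form of the Cook--Levin theorem. Given a polynomial-time test on strings of a prescribed length, one can build in polynomial time a CNF formula with designated input variables, such that restriction to these variables is a bijection from its models to the accepted strings.

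\paragraph{Complexity.}
The class $\Th$ consists of the problems solvable in polynomial time with logarithmically many calls to an $\NP$ oracle. An algorithm for a class of inputs needs to be correct and efficient on that class only. We use the two problems below.

\decproblem{Unambiguous satisfiability (\textsc{Unambiguous-SAT})}
{A CNF formula $\varphi$, promised to have at most one model.}
{Is $\varphi$ satisfiable?}

\decproblem{Unique optimal clique (\textsc{UOClique})}
{A graph $G$ with at least one vertex.}
{Does $G$ have exactly one clique of maximum cardinality?}

\begin{theorem}[\cite{VV86}]\label{thm:vv}
There is a randomized polynomial-time map on CNF formulas which always preserves unsatisfiability, and which sends a satisfiable formula on $n$ variables to a formula with exactly one model with probability $\Omega(1/n)$. Hence, a polynomial-time algorithm for \textsc{Unambiguous-SAT} implies $\NP=\RP$.
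\end{theorem}

Unique satisfiability has been used before in argumentation, by Dunne \cite{Dun09} for the ideal semantics.

Following \cite{JYP88}, a listing algorithm is \emph{output-polynomial} if its total time is polynomial in the combined size of its input and output. It has \emph{polynomial delay} if the time before the first output, between consecutive outputs, and after the last one is polynomial in the size of the input. The maximal independent sets of a graph can be listed with polynomial delay and polynomial space \cite{TIAS77}. The same follows for naive sets, by deleting the self-attacking arguments and ignoring the directions of attacks.

\section{Meet-admissible argumentation frameworks}
\label{sec:meet}

This section extends the theorem of \cite{ENRV22} on admissible-closed frameworks to the following class.

\begin{definition}
A framework $F$ is \emph{meet-admissible} if $P\cap Q$ is admissible for all $P,Q\in\PREF(F)$.
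\end{definition}

Admissible-closed frameworks are meet-admissible. The converse fails.

\begin{example}\label{ex:strict}
Let $k\geq1$. Take an argument $x$ and, for $1\leq i\leq k$, arguments $y_i,a_i,b_i,c_i,d_i$. Both $a_i$ and $b_i$ attack $y_i$, which attacks $x$, while $c_i$ and $d_i$ attack each other. A preferred extension consists of $x$, all the $a_i$ and $b_i$, and one of $c_i,d_i$ for each $i$. Any two of these sets have an admissible intersection. The framework is not admissible-closed, as $\{x,a_1,\dots,a_k\}$ and $\{x,b_1,\dots,b_k\}$ meet in $\{x\}$. Moreover, each choice of one of $a_i,b_i$ for every $i$ forms with $x$ an irreducible self-defending set. Thus $|\IRR(F)|\geq2^k$, although there are only $5k+1$ arguments.
\end{example}

To treat arguments and irreducible sets together, we let the arguments of the second framework be subsets of $\A$. For $\B\subseteq2^{\A}$ and $S\subseteq\A$, put $\B(S)=\{B\in\B\mid B\subseteq S\}$.

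\begin{definition}
A family $\B\subseteq2^{\A}$ is \emph{generating} for $F=\langle\A,\R\rangle$ if $P=\bigcup\B(P)$ for every $P\in\PREF(F)$. We say that $F$ is \emph{$\B$-recasting} if $\B$ is generating and some framework $H$ with argument set $\B$ satisfies
\[
\NAIV(H)=\{\B(P)\mid P\in\PREF(F)\}.
\]
\end{definition}

In this situation, $\I\mapsto\bigcup\I$ is a bijection from $\NAIV(H)$ to $\PREF(F)$. The family of singletons, which we identify with $\A$, is always generating. Being $\A$-recasting is the same as being naive-recasting. Indeed, the arguments of a recasting that lie outside $\A$ attack themselves and can be deleted, and missing arguments of $\A$ can be added with self-attacks.

There is a canonical candidate for $H$. Let $F_\B$ be the framework on $\B$ in which $B$ attacks $B'$ (possibly $B=B'$) exactly when no admissible set of $F$ contains $B\cup B'$. Let $G_\B$ be the graph whose vertices are the members of $\B$ contained in an admissible set, two of them being adjacent when their union is contained in an admissible set. The conflict-free sets of $F_\B$ are the cliques of $G_\B$.

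The next lemma is Gilmore's criterion \cite[Chapter 1]{Ber89} applied to the hypergraph $\{\B(P)\mid P\in\PREF(F)\}$. We include its short proof.

\begin{lemma}\label{lem:gilmore}
Let $\B$ be generating for $F$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $F$ is $\B$-recasting;
\item $\NAIV(F_\B)=\{\B(P)\mid P\in\PREF(F)\}$;
\item for all $P_1,P_2,P_3\in\PREF(F)$, some admissible set contains every member of $\B$ that is included in $P_i$ for at least two indices $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (b) implies (a). Assume (a), witnessed by $H$, and let $\I$ be the family of members of $\B$ described in (c). Any two members of $\I$, equal or not, belong to a common $\B(P_i)$. Hence $\I$ is conflict-free in $H$, and $\I\subseteq\B(P)$ for some $P\in\PREF(F)$. This proves (c).

Assume (c). We show by induction on $|\I|$ that every clique $\I$ of $G_\B$ is included in $\B(P)$ for some $P\in\PREF(F)$. For $|\I|\leq2$, this follows from the definition of $G_\B$. Otherwise, pick distinct $B_1,B_2,B_3\in\I$ and preferred extensions $P_i$ with $\I\setminus\{B_i\}\subseteq\B(P_i)$. Each member of $\I$ is included in $P_i$ for at least two indices, so (c) completes the induction.

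Conversely, each $\B(P)$ is a clique. Since $\B$ is generating, $\B(P)\subseteq\B(Q)$ implies $P\subseteq Q$, and so $P=Q$. The sets $\B(P)$ are therefore exactly the maximal cliques of $G_\B$, which is (b).
\end{proof}

We can now state the result of this section.

\begin{theorem}\label{thm:existence}
Let $\B$ be generating for $F$, and suppose that $\bigcup\B(P\cap Q)$ is admissible for all $P,Q\in\PREF(F)$. Then $F$ is $\B$-recasting. In particular, every meet-admissible framework is naive-recasting.
\end{theorem}

\begin{proof}
We check condition (c) of Lemma \ref{lem:gilmore}. Given $P_1,P_2,P_3\in\PREF(F)$, let $S$ be the union of the three sets $\bigcup\B(P_i\cap P_j)$ with $i<j$. It contains all the required members of $\B$, and it is self-defending as a union of admissible sets. Each argument of $S$ belongs to $P_i$ for at least two indices. Hence any two arguments of $S$, equal or not, belong to a common $P_i$, and $S$ is conflict-free. Thus $S$ is admissible. For the last statement, take the family of singletons.
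\end{proof}

\begin{remark}
For $\B=\IRR(F)$ the hypothesis always holds, because $\bigcup\B(P\cap Q)$ is then a self-defending subset of $P$. This recovers the bijection of \cite[Section 5]{ENRV22}. For singletons the hypothesis is not necessary. The framework of Example \ref{ex:intro} with conflicting testimonies is not meet-admissible, but it satisfies (c) since it has only two preferred extensions.
\end{remark}

\section{Construction of recastings and unambiguous satisfiability}
\label{sec:construction}

We turn to the open problem of \cite{ENRV22}. We first prepare the reduction to \textsc{Unambiguous-SAT}, then the reduction from it.

An edge of $G_\B$ may be witnessed by exponentially many admissible sets. Testing the edges one at a time therefore does not give formulas with at most one model. Instead, we guess the whole graph and let it determine its own witnesses.

Fix a linear order on $\B$. Let $G$ be a graph whose vertex set is included in $\B$, and let $e$ be a clique of $G$ with one or two elements. Starting from $e$, scan the vertices of $G$ in order, and add a vertex whenever the result is still a clique. We denote by $\I_G(e)$ the maximal clique so obtained.

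\begin{definition}
The graph $G$ is \emph{sound} for $(F,\B)$ if $\bigcup\I_G(e)$ is admissible in $F$ for every clique $e$ of $G$ with one or two elements.
\end{definition}

\begin{lemma}\label{lem:sound}
Soundness can be tested in polynomial time in the size of $F$ and $\B$. If $F$ is $\B$-recasting, then $G_\B$ is the unique sound graph of maximum size.
\end{lemma}

\begin{proof}
The test consists of $O(|\B|^2)$ greedy scans and admissibility checks. Let $G$ be sound. For each clique $e$ of $G$ with one or two elements, $\bigcup e$ is contained in the admissible set $\bigcup\I_G(e)$. Hence $G$ is a subgraph of $G_\B$. If $F$ is $\B$-recasting, Lemma \ref{lem:gilmore} shows that the union of every maximal clique of $G_\B$ is a preferred extension. Thus $G_\B$ is sound, and any other sound graph is a proper subgraph of it.
\end{proof}

Our lower bounds use a variant of the standard encoding of clauses by arguments \cite{DT96}. Let $V$ be a set consisting of literals and possibly of other symbols. A \emph{rule} is an expression $v\Rightarrow D$ with $v\in V$ and $D\subseteq V$. A set $S\subseteq V$ \emph{satisfies} this rule if $v\notin S$ or $S\cap D\neq\emptyset$. For a set $\Omega$ of rules, the framework $F(V,\Omega)$ has as arguments the disjoint union of $V$ and $\Omega$, with the following attacks:
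\begin{itemize}
\item complementary literals attack each other;
\item every rule attacks every rule, itself included;
\item the rule $r=(v\Rightarrow D)$ attacks $v$, and $r$ and $d$ attack each other for each $d\in D$.
\end{itemize}

\begin{lemma}\label{lem:rules}
In $F(V,\Omega)$, the following hold:
\begin{enumerate}[label=(\alph*)]
\item a subset of $V$ is self-defending if and only if it satisfies all rules;
\item the admissible sets are the subsets of $V$ that satisfy all rules and whose literals are consistent;
\item an irreducible self-defending set meeting $\Omega$ has at most two elements.
\end{enumerate}
\end{lemma}

\begin{proof}
All attacks are mutual, except possibly that of a rule $r=(v\Rightarrow D)$ on $v$. A mutual attack is answered by its target. The attackers of $r$ in $V$ are the elements of $D$, which gives (a). Since rules attack themselves, (b) follows. A set containing a rule attacks all rules, and is thus self-defending. Hence a set $S$ containing a rule $r$ is the union of the self-defending sets $\{r,a\}$ with $a\in S$. This gives (c).
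\end{proof}

We now encode a formula while keeping the number of irreducible sets small. The chains (R1) and (R2) below are, after complementation of sets, those introduced by Babin \cite{Bab26} to show that testing the completeness of a list of meet-irreducible closed sets is $\coNP$-complete. We add (R3) and the conflicts between literals in order to control the admissible sets.

\begin{lemma}\label{lem:chains}
From a CNF formula $\varphi$, one can build in polynomial time a framework $F^\varphi=\langle\A,\R\rangle$ which has a non-empty admissible set if and only if $\varphi$ is satisfiable. If $\varphi$ has at most one model, then $F^\varphi$ has at most two admissible sets and $|\IRR(F^\varphi)|\leq|\A|^3$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n$ be the variables of $\varphi$ and $C_1,\dots,C_m$ its clauses. Adding a unit clause on a new variable if needed, assume $n,m\geq1$. Let $W=\{g_{k,j}\mid 1\leq k\leq m,\ 0\leq j\leq n\}$, and let $V$ consist of $W$ and the $2n$ literals. We put $F^\varphi=F(V,\Omega)$, where $\Omega$ consists of the following rules, for all $1\leq k\leq m$:
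\begin{align*}
&g_{k,0}\Rightarrow C_k, && \tag{R1}\\
&g_{k,j}\Rightarrow\{g_{k,j-1},x_j\}\quad\text{and}\quad
 g_{k,j}\Rightarrow\{g_{k,j-1},\neg x_j\} &&(1\leq j\leq n), \tag{R2}\\
&v\Rightarrow\{g_{k,n}\} &&(v\in V). \tag{R3}
\end{align*}
If $\sigma$ is a model of $\varphi$, then $\sigma\cup W$ is admissible by Lemma \ref{lem:rules}. All remaining claims concern formulas with at most one model, so we assume this from now on.

We call \emph{cores} the set $\sigma\cup W$, if $\varphi$ has a model $\sigma$, and the sets
\[
K_i=\{x_i,\neg x_i\}\cup\{g_{k,j}\mid1\leq k\leq m,\ i\leq j\leq n\}
\qquad(1\leq i\leq n).
\]
Each core satisfies all rules. Let $S\subseteq V$ be non-empty and self-defending. We show that $S$ contains a core. By (R3), it contains every $g_{k,n}$. There are two cases.
\begin{itemize}
\item The set $S$ contains a pair $\{x_i,\neg x_i\}$. Choose $i$ as large as possible. Applying (R2) for $j=n,\dots,i+1$ gives $K_i\subseteq S$.
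\item The literals of $S$ are consistent. Then (R2) gives $W\subseteq S$, and by (R1) the literals of $S$ meet every clause. They assign every variable, as otherwise $\varphi$ would have two models. Thus $\varphi$ has a model $\sigma$, and $S=\sigma\cup W$.
\end{itemize}
A non-empty admissible set falls in the second case. This proves the claims on admissible sets.

It remains to count irreducible sets. We call \emph{tails} the sets of the following three forms:
\begin{itemize}
\item $\{\ell\}$, where $\ell$ is a literal;
\item $\{\ell,g_{k,0},\dots,g_{k,j}\}$, where $\ell\in C_k$ and $0\leq j\leq n$;
\item $\{x_i,\neg x_i,g_{k,i},\dots,g_{k,j}\}$, where $1\leq i\leq j\leq n$.
\end{itemize}
Tails satisfy (R1) and (R2), so the union of a core and a tail satisfies all rules. Every element of the set $S$ above lies in a tail included in $S$. This is clear for literals. For $g_{k,j}\in S$, take the least $i$ such that $g_{k,i},\dots,g_{k,j}\in S$. If $i=0$, then (R1) provides a tail of the second form. Otherwise $g_{k,i-1}\notin S$, and (R2) provides one of the third form.

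Consequently, $S$ is a union of self-defending sets, each of which is the union of a core and a tail. If $S$ is irreducible, it equals one of them. There are at most $n+1$ cores and at most $3n|V|$ tails, and $|V|\geq3n+1$. Hence at most $|V|^3$ irreducible sets are included in $V$. By Lemma \ref{lem:rules}(c), at most $|\Omega||\A|$ meet $\Omega$. The total is at most $|\A|^2(|V|+|\Omega|)=|\A|^3$.
\end{proof}

Let $\mathcal{C}_0$ be the class of frameworks $\langle\A,\R\rangle$ with at most two admissible sets and at most $|\A|^3$ irreducible self-defending sets. Since the empty set is always admissible, these frameworks are admissible-closed. The next theorem thus applies to the classes of admissible-closed, meet-admissible and naive-recasting frameworks.

\begin{theorem}\label{thm:construction}
Let $\mathcal{C}$ be any class of naive-recasting frameworks that contains $\mathcal{C}_0$. The following statements, about deterministic algorithms, are equivalent:
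\begin{enumerate}[label=(\roman*)]
\item \textsc{Unambiguous-SAT} can be solved in polynomial time;
\item given $F$ and $\B$ such that $F$ is $\B$-recasting, $F_\B$ can be computed in polynomial time;
\item given $F\in\mathcal{C}$, a recasting of $F$ can be computed in polynomial time;
\item given $F\in\mathcal{C}$, $\PREF(F)$ can be listed with polynomial delay and polynomial space;
\item given $F\in\mathcal{C}$, $\PREF(F)$ can be listed in output-polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). To prove (ii), we combine Lemma \ref{lem:sound} with a census argument in the style of \cite{Mah82}. Put $N=|\B|+\binom{|\B|}{2}$. Encode a graph on a subset of $\B$ by $N$ bits, one for each possible vertex or edge. For $0\leq s\leq N$, the parsimonious Cook--Levin theorem gives a formula $\psi_s$ whose models are in bijection with the sound graphs of size $s$.

Run the algorithm of (i) on $\psi_N,\psi_{N-1},\dots$ and stop at the first positive answer. By Lemma \ref{lem:sound}, $\psi_s$ has no model for $s>\|G_\B\|$ and exactly one for $s=\|G_\B\|$. Hence every call respects the promise, and the search stops at $s=\|G_\B\|$. Adding a unit clause preserves the promise, so one further call for each variable determines the model of $\psi_s$. This model encodes $G_\B$, from which we read $F_\B$.

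Statement (ii) implies (iii) by taking the family of singletons and applying Lemma \ref{lem:gilmore}. Statement (iii) implies (iv) by running the algorithm of \cite{TIAS77} on the recasting. Clearly (iv) implies (v).

Finally assume (v), and let $\varphi$ have at most one model. By Lemma \ref{lem:chains}, $F^\varphi$ belongs to $\mathcal{C}_0$ and has a single preferred extension. The algorithm of (v) therefore finds this extension in polynomial time. It is non-empty exactly when $\varphi$ is satisfiable, which proves (i).
\end{proof}

Together with Theorem \ref{thm:vv}, this answers the question of \cite{ENRV22}.

\begin{corollary}\label{cor:open}
Recastings of admissible-closed frameworks can be computed in polynomial time if and only if \textsc{Unambiguous-SAT} can be solved in polynomial time. In particular, they cannot unless $\NP=\RP$.
\end{corollary}

Lemma \ref{lem:chains} also shows that the polynomial-delay algorithm of \cite[Section 5]{ENRV22} needs $\IRR(F)$ as part of its input. Unless $\mathsf{P}=\NP$, Babin \cite{Bab26} rules out computing the irreducible sets of a general implicational system in output-polynomial time. The next statement also covers algorithms that avoid computing them.

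\begin{corollary}
Unless $\mathsf{P}=\NP$, no algorithm that receives only an arbitrary framework $F$ finds a preferred extension in time polynomial in the size of $F$, $|\IRR(F)|$ and $|\PREF(F)|$.
\end{corollary}

\begin{proof}
Run such an algorithm on $F^\varphi$, for an arbitrary CNF formula $\varphi$. If $\varphi$ is unsatisfiable, Lemma \ref{lem:chains} shows that it returns $\emptyset$ within a fixed polynomial bound in the size of $\varphi$. If $\varphi$ is satisfiable, then $\emptyset$ is not preferred and is never returned. Stopping the algorithm at that bound decides satisfiability.
\end{proof}

\section{Recognition of naive-recasting argumentation frameworks}
\label{sec:recognition}

In this section we classify the following two problems. The first is the recasting problem of \cite{DDLW15} from preferred extensions to naive sets, under the name it has in \cite{ENRV22}.

\decproblem{Naive-recasting recognition (\textsc{NRAF})}
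{A framework $F$.}
{Does $F$ have a recasting?}

\decproblem{Meet-admissible recognition (\textsc{MAAF})}
{A framework $F$.}
{Is $F$ meet-admissible?}

We begin with the reduction from \textsc{UOClique}. It uses one formula for each possible clique size. The formulas for small sizes may have complicated sets of models, which must not affect the answer. To this end, a model of one formula defends all the literals of the formulas below it.

\begin{lemma}\label{lem:levels}
From a graph $G$ with at least one vertex, one can build in polynomial time a framework which is meet-admissible if $G$ has a unique maximum clique, and is not naive-recasting otherwise.
\end{lemma}

\begin{proof}
Let $G$ have $n$ vertices and clique number $\omega$. For $1\leq k\leq n$, let $T_k$ be the set of triples $(a,b,c)$ of cliques of cardinality $k$ such that $a=b$ or $b=c$. Encode triples by $3n$ bits. Build a formula $\varphi_k$, on a set of variables $X_k$, whose models are in bijection with $T_k$ by restriction to $3n$ input variables. We take the sets $X_k$ pairwise disjoint and write $L_k$ for the literals over $X_k$. Add to $\varphi_k$ the clause $\{x,\neg x\}$ for each $x\in X_k$. A consistent subset of $L_k$ then meets all clauses of $\varphi_k$ if and only if it is a model. Note that $\varphi_k$ is satisfiable if and only if $k\leq\omega$.

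Let $V=L_1\cup\dots\cup L_n$ and $F=F(V,\Omega)$, where $\Omega$ consists of the rules
\[
\ell\Rightarrow C\cup L_{k+1}\cup\dots\cup L_n
\qquad(1\leq k\leq n,\ \ell\in L_k,\ C\text{ a clause of }\varphi_k).
\]
Let $S\subseteq V$ be consistent and non-empty, and let $k$ be the largest index with $S\cap L_k\neq\emptyset$. The rules for literals outside $L_k$ are all satisfied by $S$. By Lemma \ref{lem:rules}, $S$ is therefore admissible if and only if $S\cap L_k$ is a model of $\varphi_k$.

We claim that the preferred extensions of $F$ are the sets
\begin{equation}\label{eq:pref}
\tau_1\cup\dots\cup\tau_{\omega-1}\cup\sigma,
\end{equation}
where $\tau_k$ is an arbitrary assignment of all of $X_k$ and $\sigma$ is a model of $\varphi_\omega$. These sets are admissible and have the same cardinality. An admissible set avoids $L_k$ for $k>\omega$, and its intersection with $L_\omega$ is empty or a model of $\varphi_\omega$. Hence it is contained in a set of the form \eqref{eq:pref}, which proves the claim.

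Suppose that $G$ has a unique maximum clique $u$. Then $T_\omega=\{(u,u,u)\}$, and $\varphi_\omega$ has a single model $\sigma$. The intersection of two sets of the form \eqref{eq:pref} is consistent, meets $L_\omega$ in $\sigma$, and avoids $L_k$ for $k>\omega$. It is thus admissible, and $F$ is meet-admissible.

Suppose now that $G$ has distinct maximum cliques $u$ and $v$. The triples
\[
(u,u,v),\qquad(v,u,u),\qquad(v,v,v)
\]
belong to $T_\omega$. Choose preferred extensions $P_1,P_2,P_3$ containing the corresponding models. In each of its three positions, the triple $(v,u,v)$ agrees with two of these triples. Hence each of the $3n$ input literals of $L_\omega$ encoding $(v,u,v)$ belongs to at least two of the $P_i$. Since $(v,u,v)\notin T_\omega$, no set of the form \eqref{eq:pref} contains all these literals. Condition (c) of Lemma \ref{lem:gilmore} fails for the family of singletons, so $F$ is not naive-recasting.
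\end{proof}

For the reduction to \textsc{UOClique}, we need a standard translation of circuits into graphs. The \emph{score} of an input to a Boolean circuit is the number of output gates that it makes true.

\begin{lemma}\label{lem:circuit}
From a Boolean circuit, one can build in polynomial time a graph whose maximum cliques are in bijection with the inputs of maximum score.
\end{lemma}

\begin{proof}
We may assume that gates have fan-in at most two. Let there be $s$ gates, input gates included, of which $q$ are outputs. A \emph{state} of a gate $g$ assigns truth values to $g$ and its predecessors in accordance with the operation of $g$. An input gate has two states. For each state of $g$, create $q+2$ vertices if $g$ is an output gate and is true in this state, and $q+1$ vertices otherwise. Join two distinct vertices if their states agree wherever both are defined.

A clique uses at most one state of each gate, and a maximum clique contains all the vertices of the states it uses. A clique that uses no state of some gate has at most $(s-1)(q+1)+q<s(q+1)$ vertices. The pairwise agreeing choices of one state for every gate are exactly the evaluations of the circuit on its inputs. The evaluation on an input of score $t$ gives a clique with $s(q+1)+t$ vertices. The lemma follows.
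\end{proof}

By writing values in unary, Lemma \ref{lem:circuit} applies to any non-negative integer score on strings of a prescribed length that is polynomially bounded and computable in polynomial time.

\begin{theorem}\label{thm:recognition}
The problems \textsc{NRAF}, \textsc{MAAF} and \textsc{UOClique} are equivalent under deterministic polynomial-time many-one reductions.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:levels} and Theorem \ref{thm:existence}, \textsc{UOClique} reduces to both other problems.

We reduce \textsc{NRAF} to \textsc{UOClique}. Let $F=\langle\A,\R\rangle$, and consider sound graphs for the family of singletons. A \emph{defect} of such a graph $G$ is a set $D\subseteq\A$ which is either a maximal clique of $G$ that is not admissible, or an admissible set that is not a clique of $G$. Whether $D$ is a defect can be tested in polynomial time. The graph $G$ has no defect if and only if its maximal cliques are the preferred extensions of $F$. Indeed, without defects, the cliques of $G$ are exactly the subsets of admissible sets, and the converse is immediate.

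A \emph{candidate} is either a sound graph $G$, or a pair $(G,D)$ in which $G$ is sound and $D$ is a defect of $G$. In both cases its score is $1+\|G\|$. Encode candidates by strings of a common polynomial length, with unused fields set to zero, so that each candidate has exactly one encoding. All other strings have score $0$. The score is polynomially bounded and computable in polynomial time. The graph without vertices is sound, so the strings of maximum score encode candidates.

If $F$ is naive-recasting, then $G_\A$ is the unique sound graph of maximum size by Lemma \ref{lem:sound}, and it has no defect by Lemma \ref{lem:gilmore}. Thus exactly one string has maximum score. Suppose that $F$ is not naive-recasting, and let $G$ be a sound graph of maximum size. The maximal cliques of any graph are the naive sets of a framework, so $G$ has a defect $D$. Then $G$ and $(G,D)$ are two candidates of maximum score. Lemma \ref{lem:circuit} completes the reduction.

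For \textsc{MAAF}, we also count as a defect any pair of maximal cliques of $G$ whose intersection is not admissible. A sound graph now has no defect if and only if its maximal cliques are the preferred extensions and $F$ is meet-admissible. If $F$ is meet-admissible, it is naive-recasting by Theorem \ref{thm:existence}, and $G_\A$ is again the only candidate of maximum score. Otherwise every sound graph has a defect, and the maximum is attained at least twice.
\end{proof}

\begin{corollary}\label{cor:conp}
The problems \textsc{NRAF} and \textsc{MAAF} belong to $\Th$. Neither belongs to $\coNP$ unless the polynomial hierarchy collapses.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:recognition}, it suffices to consider \textsc{UOClique}, for which the arguments are standard \cite{PZ83,CKR95}. A binary search finds the clique number with logarithmically many $\NP$ queries. One more query asks whether two distinct cliques have this cardinality.

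Suppose that \textsc{UOClique} is in $\coNP$. For a formula with at least one variable, give score $1$ to its models and $0$ to the other assignments. By Lemma \ref{lem:circuit}, having exactly one model is then a $\coNP$ property. Repeat the map of Theorem \ref{thm:vv} polynomially many times. By a union bound, some fixed choice of the random bits produces a formula with exactly one model from every satisfiable formula of a given length. No choice does so from an unsatisfiable formula. As $\coNP$ is closed under disjunctions of polynomial length, $\NP\subseteq\coNP/\mathsf{poly}$. Yap \cite{Yap83} proved that this inclusion collapses the polynomial hierarchy to its third level.
\end{proof}

\section{Conclusion and further works}

A recasting exists as soon as preferred extensions have pairwise admissible intersections. Finding one in polynomial time is equivalent to solving \textsc{Unambiguous-SAT} in polynomial time, whether the input is admissible-closed or only naive-recasting. Deciding whether one exists is equivalent to \textsc{UOClique}.

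These equivalences identify two possible refinements with classical questions of complexity theory, which we do not settle. Replacing $\NP=\RP$ by $\mathsf{P}=\NP$ in Corollary \ref{cor:open} amounts to deriving $\mathsf{P}=\NP$ from a polynomial-time algorithm for \textsc{Unambiguous-SAT}, a question discussed in \cite{BFT97}. Likewise, \textsc{NRAF} is $\Th$-complete under deterministic many-one reductions exactly when \textsc{UOClique} is, a question studied in \cite{PZ83,BT96}.

On the algorithmic side, Theorem \ref{thm:existence} allows generating families other than the singletons and the irreducible sets. It would be useful to find classes of attack graphs in which a family satisfying its hypothesis, together with $F_\B$, can be computed in polynomial time. The preferred extensions of such frameworks could be listed with polynomial delay and polynomial space.

\end{document}
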